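# A HORIZON THRESHOLD FOR PERFECT EQUILIBRIA OF ANONYMOUS MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the agents of a Markov game are interchangeable, an equilibrium policy needs only an agent's own local state and the population histogram. We ask what survives when the game is merely *anonymous*: the dynamics stay symmetric and agents interact through counts, but each agent has its own reward. We study $\epsilon$-Markov perfect equilibria with $N$ agents, finite horizon $H$, fully observed states, and fixed, sufficiently large numbers of local states and actions. For $H\ge7$ and small $\epsilon\le H^{-3}$, the shortest shared summary that can replace the histogram has worst-case length between $\min\{N,\epsilon^{-H}\}^{\Omega(1)}$ and $\epsilon^{-O(H)}\operatorname{polylog}N$ bits. Computation has the same threshold. An equilibrium can be evaluated in randomized time $\exp(N^{o(1)})$ when $H\log(H/\epsilon)=o(\log N)$. Finding its first move is PPAD-hard at $H=O(\log N/\log\log N)$ and $\epsilon=1/\operatorname{polylog}N$, although only $O(\log N)$ bits about the other agents ever enter the rewards. Hardness persists under Lipschitz mean-field interaction at horizon $O(\log^2N)$. For games coupled through an arbitrary $O(\log N)$-bit signal, the algorithm's doubly exponential dependence on the horizon is unconditionally necessary in the query model. All lower bounds require approximate optimality at every state.

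## 1 INTRODUCTION

A Markov game among $N$ agents with local states has exponentially many joint states. Anonymous (2026) shows how interchangeability removes this obstacle. Against a shared policy, some best response reads only the *pointed orbit* of the state, meaning the agent's own local state and the multiset of the others. That paper presents pointed orbits as the dynamic analogue of anonymous games. However, it requires all agents to have the same reward function, whereas the agents of an anonymous game may have unrelated preferences. In one-shot games with a fixed number of actions, this freedom still permits a polynomial-time approximation scheme (Daskalakis & Papadimitriou, 2008). Does a reduction of a Markov game need symmetry, or only anonymity?

For approximate Markov perfect equilibria, the answer depends on the horizon (Section 3). In $O(m)$ stages and at accuracy of order $(km)^{-2}$, an anonymous game with constantly many local states and actions can simulate any two-action, degree-three graphical game on $k^m$ players. A shared summary of the state may then need $k^m-1$ bits. The number of agents whose incentives can be set separately is thus *multiplied* every few stages, although the information entering the rewards grows only additively. We also prove that this rate of growth is the worst possible, up to the constant in the exponent. The upper bound requires only that agents interact through a short signal.

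These bounds locate a computational threshold (Section 4). At accuracy $1/\operatorname{polylog}N$, anonymous games are solvable in time $\exp(N^{o(1)})$ at horizon $o(\log N/\log\log N)$, and they become PPAD-hard at horizon $O(\log N/\log\log N)$. Symmetric games with the same local sizes are solvable in polynomial time at every horizon. We use a finite horizon and time-dependent policies because stationary equilibria of discounted games are PPAD-hard already for two agents (Daskalakis et al., 2023), which would hide the effect of the population.

### 1.1 Related Work

**One-shot anonymous games.** With a fixed number of actions, accuracy $N^{-1+\delta}$ is attainable in polynomial time (Cheng et al., 2017), and any inverse-polynomial accuracy in quasi-polynomial time (Daskalakis et al., 2016). Liu (2026) gives a conditional quasi-polynomial lower bound at accuracy $1/N$. PPAD-hardness holds at exponentially small error (Chen et al., 2015; Liu, 2026). With dynamics, we obtain PPAD-hardness at error $N^{-\delta}$ in $O(1/\delta)$ stages.

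**Aggregative and mean-field models.** Kearns & Mansour (2002) and Cummings et al. (2015) solve one-shot aggregative games with bounded influence. Huang et al. (2026) learn coarse correlated equilibria of aggregative Markov games. Yardim & He (2025) allow heterogeneity at the cost of an error proportional to it. Yardim et al. (2024) prove PPAD-hardness of mean-field equilibria when the local state space is part of the input. They also show that Lipschitz dynamics can amplify small fluctuations exponentially, an effect we use in Section 4.2. Our local state space is fixed, and the hardness comes from the agents' different rewards.

**Enforcement by priority.** Threatening only the first offender in a fixed order is a known way to discipline many agents. Kapon et al. (2024) study it for tax collection, including behavioral frictions and repeated rounds. A related device appears in Abreu & Matsushima (1992). Our lower bound starts from this idea. We show that its reach grows geometrically in every approximate perfect equilibrium, and we implement it with symmetric dynamics and counts.

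**Tools for the upper bound.** Few agents can be pivotal for a small public outcome (Al-Najjar & Smorodinsky, 2000). We carry a version of this principle through backward induction, in the manner of layerwise Rademacher bounds (Bartlett & Mendelson, 2002). The algorithm combines sparse sampling (Kearns et al., 2000) with enumeration of sparse mixtures (Lipton et al., 2003). Its analysis bounds a topological dimension by a metric entropy, in the spirit of Lindenstrauss & Weiss (2000), using the exponential shifts of Miller et al. (2013).

## 2 PRELIMINARIES

A game $M$ has $N\ge2$ agents, local states $\mathcal C$, local actions $\mathcal B$, and horizon $H$. Put $c=|\mathcal C|$ and $b=|\mathcal B|$. At stage $h$ all agents observe $s\in\mathcal C^N$ and choose $a\in\mathcal B^N$. Agent $i$ receives $r_h^i(s,a)\in[0,1]$, and the next state is drawn from $P_h(\cdot\mid s,a)$. A generative model returns the reward vector and a next-state sample for any $(h,s,a)$.

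A policy $\pi$ specifies independent mixed actions $\pi_h^i(\cdot\mid s)$. It is **$\epsilon$-perfect** if, from every $(h,s)$, no agent can gain more than $\epsilon$ in expected total reward by any unilateral deviation. Throughout, $0<\epsilon\le1/2$. The problem FirstMove asks, given $M$, $s$ and $\epsilon$, for $\pi_1(\cdot\mid s)$ for some $\epsilon$-perfect $\pi$.

**Definition 1.** $M$ is *anonymous* if

- $P_h(\sigma s'\mid\sigma s,\sigma a)=P_h(s'\mid s,a)$ for every permutation $\sigma$ of the agents, and
- $r_h^i(\sigma s,\sigma a)=r_h^i(s,a)$ whenever $\sigma(i)=i$.

It is *symmetric* if also $r_h^{\sigma(i)}(\sigma s,\sigma a)=r_h^i(s,a)$ for every $\sigma$.

For fixed $b,c$, an anonymous game is given by tables of size polynomial in $N$ and $H$.

**Definition 2.** A policy *uses $B$ shared bits* if
$$\pi_h^i(\cdot\mid s)=\psi_h^i(\cdot\mid s^i,z_h(s))$$
for some maps $z_h:\mathcal C^N\to\{0,1\}^B$ and rules $\psi_h^i$. Let $B_\epsilon(M)$ be the least $B$ used by an $\epsilon$-perfect policy.

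Deviations still see the whole state. The summary may be tailored to the game, the rules may differ among agents, and only one equilibrium has to survive. Lower bounds on $B_\epsilon$ therefore also apply to more demanding reductions through a shared summary.

## 3 REDUCTIONS WITHOUT SYMMETRY

### 3.1 The Symmetric Baseline

The following is the finite-horizon counterpart of the pointed-orbit reduction.

**Proposition 1.** *If $M$ is symmetric, then $B_\epsilon(M)\le\lceil c\log_2(N+1)\rceil$. For fixed $b,c$, an $\epsilon$-perfect policy is computable in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Work backward with continuation values that depend on the own state and the histogram. Each stage game has an equilibrium in which agents with equal local states mix alike (Nash, 1951). Grid search in at most $bc$ dimensions finds an $\epsilon/H$-equilibrium of this form, since payoffs are $O(NH)$-Lipschitz and are sums over polynomially many count tables. Do this once per histogram. The errors add over stages. □

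### 3.2 Anonymous Games Simulate Graphical Games

Fix an absolute constant $\epsilon_0\in(0,1]$ small enough for the following two results on two-action games with payoffs in $[0,1]$.

- Finding an $\epsilon_0$-Nash equilibrium of a graphical game of degree three is PPAD-hard (Rubinstein, 2018, Theorem 1).
- Finding an $\epsilon_0$-Nash equilibrium of a general $n$-player game takes $2^{\Omega(n/\log n)}$ randomized payoff queries (Chen et al., 2017).

**Theorem 1** (Proof in Appendices A to C)**.** *There are absolute constants $c_0,C$ with the following property. For integers $k\ge2$ and $m\ge1$, let*
$$n=k^m,\qquad N\ge3n,\qquad H=5m+2,\qquad\epsilon=\frac1{Ck^2m^2}.$$

*(a) Every $n$-player two-action graphical game $\Gamma$ of degree at most three, with payoffs in $[0,1]$, can be converted in polynomial time into an anonymous game $M$ and a state $s_1$. The game $M$ has $N$ agents, $c_0$ local states, $16$ actions and horizon $H$. For every $\epsilon$-perfect $\pi$, the first $n$ components of $\pi_1(\cdot\mid s_1)$ give an $\epsilon_0$-Nash equilibrium of $\Gamma$.*

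*(b) One such $M$ has $B_\epsilon(M)\ge n-1$.*

*In these games the local states evolve independently under one common local kernel. Along any play from $s_1$, the rewards depend on the other agents through $O(\log n)$ bits in total.*

**Proof idea.** The players play $\Gamma$ once, and a low payoff becomes a debt that the rewards cannot observe. At the end, the game audits just one player: the first, in a fixed order, who owes and has not paid. In an exact equilibrium the first debtor pays, so the second does, and so on. With errors this argument stalls, because a debtor far down the order can rely on a predecessor's mistake.

Repeating the offer at a slowly rising price restarts the argument. If the first $D$ unpaid debtors must pay tomorrow, then the first $kD$ must pay today, since mistakes are unlikely to leave $D$ of them unpaid. Thus $m$ rounds reach $k^m$ players. Auxiliary agents carry out the audit using counts alone.

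### 3.3 A Matching Reduction

The upper bound holds for a larger class of games.

**Definition 3.** $M$ has *bandwidth* $L\ge1$ if there are a finite set $\mathcal Y$ and a number $K\ge1$ with $K|\mathcal Y|\le e^L$, and joint kernels $P_h(y,s'\mid s,a)$ with marginals $P_h(s'\mid s,a)$, such that
$$r_h^i(s,a)=\mathbb E[g_h^i(s^i,a^i,y)\mid s,a],\qquad P_h(y,s'\mid s,a)\le K\prod_ip_h^i(s'^i\mid s^i,a^i,y)\tag{1}$$
for some local rewards $g_h^i\in[0,1]$ and local kernels $p_h^i$.

For example, $y$ may be any random function of $(s,a)$, after which the agents move independently. Every anonymous game has bandwidth $2bc^2\log(N+1)$ (Lemma D.1).

**Theorem 2** (Proof in Appendices D to F)**.** *There is an absolute constant $C'$ such that every game of bandwidth $L$ satisfies*
$$B_\epsilon(M)\le B^\star:=(bcH/\epsilon)^{C'H}(L+\log N)^{12}.$$
*Moreover, given a generative model and $N,b,c,H,L,\epsilon$, a randomized algorithm answers each request $(h,s)$ with mixed actions for all agents, using at most $\exp(B^\star)$ queries and arithmetic operations. With probability at least $1-2^{-N}$, all its answers belong to one $\epsilon$-perfect policy.*

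The algorithm neither observes $y$ nor knows the representation (1).

**Proof idea.** We measure the continuation values by a Rademacher complexity whose coordinates are the *agents*. When everyone randomizes slightly, this complexity bounds the total influence that agents have on their own continuation tables. One Bellman step therefore multiplies it by a factor independent of $N$. It follows that the payoff tables of each stage game have small covers. A fixed-point argument then gives an approximate equilibrium that responds to a mixture of few tables. That mixture is the shared summary.

## 4 FROM REDUCTIONS TO COMPLEXITY

The four corollaries below are proved in Appendix G.

### 4.1 The Threshold for Anonymous Games

**Corollary 1.** *Fix $c\ge c_0$ and $b\ge16$. For large $N$, $H\ge7$, and sufficiently small $\epsilon\le H^{-3}$,*
$$\min\{N,\epsilon^{-H}\}^{\Omega(1)}\ \le\max_{M\text{ anonymous}}B_\epsilon(M)\ \le\ \epsilon^{-O(H)}\log^{12}N.$$

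In this range, summaries of $N^{o(1)}$ bits suffice for all anonymous games exactly when $H\log(1/\epsilon)=o(\log N)$.

**Corollary 2.** *For anonymous games with $c_0$ local states and $16$ actions, FirstMove is PPAD-hard in each of these regimes:*

*(a) $H=O(\log N/\log\log N)$ and $\epsilon=\Theta(\log^{-4}N)$;*

*(b) $H=5m+2$ and $\epsilon=\Theta(N^{-2/m})$, for any fixed $m\ge1$.*

*For any fixed $b,c$, it is solvable in randomized time $\exp(N^{o(1)})$ when $H\log(H/\epsilon)=o(\log N)$.*

### 4.2 Lipschitz Mean-Field Interaction

The rewards in Theorem 1 can react to a single agent. Longer horizons remove this feature.

**Corollary 3.** *FirstMove is PPAD-hard with constantly many local states and actions, $H=O(\log^2N)$ and $\epsilon=\Theta(\log^{-2}N)$, even under the following restrictions. Agents move independently given the current state and actions, under a common local kernel. This kernel and the agent-specific rewards depend on the other agents only through the empirical distribution of local states, and are $O(1)$-Lipschitz in it for the $\ell_1$ norm.*

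### 4.3 Estimation with a Generative Model

For general signals the lower bound needs no complexity assumption.

**Corollary 4.** *Let $N=k^m$, $H=m+2$ and $\epsilon=1/(Ck^2m^2)$, with $k\ge2$ and $m\ge1$. Solving FirstMove with probability $2/3$ for games of bandwidth $\log(N+1)$, with two actions and constantly many local states, takes $2^{\Omega(N/\log N)}$ generative-model queries.*

For $k\ge m$, this and Theorem 2 determine the query complexity as $\exp(\epsilon^{-\Theta(H)})$.

## 5 CONCLUSION

For perfect equilibria, the equality of rewards in the pointed-orbit reduction is essential. With it, logarithmically many shared bits suffice at every horizon. Without it, and at accuracy $\epsilon\le H^{-3}$, the worst-case summary grows exponentially with the horizon until it is polynomial in $N$.

Three limitations remain. The lower bounds use incentives at rarely visited states, so they do not settle the Nash gap from one initial distribution. The constant $c_0$ is large. The constants in the upper and lower exponents do not match.

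## APPENDIX

The first two parts below are independent of each other.

- **Lower bound.** Appendix A builds the game, Appendix B analyzes the audit, and Appendix C proves Theorem 1.
- **Upper bound.** Appendix D controls one Bellman step, Appendix E finds sparse fixed points, and Appendix F proves Theorem 2.
- **Consequences.** Appendix G proves the corollaries.

## A THE HARD GAME

We use stage costs in $[0,2]$. The reward is $1-\text{cost}/2$, and the resulting factor of two in $\epsilon$ is absorbed into $C$. Choose $C$ so that
$$\alpha:=40k^2m^2\epsilon\le\epsilon_0/16.$$
Put $A=\lceil2/\epsilon_0\rceil$ and $\Delta=1/(4m)$. Define prices $f_t=1/4+(t-1)\Delta$, so that $f_{m+1}=1/2$.

Name the players of $\Gamma$ by $V=\{0,\dots,k-1\}^m$, ordered lexicographically. By König's edge-coloring theorem there are permutations $\sigma_1,\sigma_2,\sigma_3$ of $V$ such that every neighbor of $v$ is some $\sigma_q(v)$. Let $\sigma_0$ be the identity. Round the payoff of $v$ down to a multiple of $1/A$, and write it as a table $U_v$ of the actions of $\sigma_0(v),\dots,\sigma_3(v)$. There are only constantly many possible tables.

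**Agents.** The local state records one of four roles, together with the following data.

- *Player* $v\in V$ stores $U_v$, a bit, a number $\xi_v\in\{1,\dots,A\}$, whether it has paid, and a set of flags contained in $\{0,1,2,3\}$. Flag $q$ of player $\sigma_q(v)$ *belongs to* the name $v$.
- *Accuser* $(t,j)$, in row $t\in\{1,\dots,m\}$ with $0\le j<k$, stores a bit and a lamp showing $<$, $=$ or $>$.
- *Clerk* $l\in\{1,\dots,k\}$ stores a bit.
- The remaining agents are idle. This is possible because $n+km+k\le3n$.

In $s_1$ every player is unpaid and holds all four flags. Data change only as described below. Surplus actions duplicate existing options. At some stages an option is *required*: any other option is still carried out, but costs $2$.

**1. Play (one stage).** Each player chooses its bit and draws $\xi_v$ uniformly. Player $v$ is a *debtor* if
$$\xi_v>A\cdot U_v\big(\text{bits of }\sigma_0(v),\dots,\sigma_3(v)\big).$$
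Given the bits, this has probability $1-U_v$. An unpaid debtor is *open*.

**2. Payment ($m$ stages).** At the $t$-th stage, an unpaid player either waits for free or pays at cost $f_t$. Let $\Omega$ be the set of open debtors after this phase.

**3. Naming ($m$ stages).** At the $t$-th stage, every accuser sets its bit. Those outside row $t$ are required to leave it unchanged. Let $w_t$ be the least $j$ for which $(t,j)$ has bit $1$, or $k$ if there is none. The word $w=(w_1,\dots,w_m)$ is fixed from the end of this phase.

**4. Reading (three stages for each $t=1,\dots,m$).**

(i) Every clerk sets its bit. Let $\nu$ be the number of clerks with bit $1$.

(ii) Every accuser sets its lamp. Accuser $(t,j)$ is required to show the relation of $j$ to $\nu$. Other rows are required to show $>$.

(iii) Every player chooses a subset of $\{0,1,2,3\}$ and loses its flags outside that subset. Player $u$ is required to choose $\{q:\text{the }t\text{-th digit of }\sigma_q^{-1}(u)\text{ is }\nu\}$.

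At stage (iii), the state is *high* if some accuser with bit $1$ shows $<$. It is *low* if every accuser with bit $1$ shows $>$. Clerk $l$ is charged $1$ if either

- the state is high, its bit is $1$, and $l\ge\nu$; or
- the state is low, its bit is $0$, and $l\le\nu+1$.

**5. Verdict (one stage).** A *conviction* occurs if there are occupied player states $\omega_0,\dots,\omega_3$ such that $\omega_q$ holds flag $q$, $\omega_0$ is unpaid, and the number $\xi$ and table $U$ stored in $\omega_0$ satisfy $\xi>A\cdot U(\text{bits of }\omega_0,\dots,\omega_3)$. On conviction, each unpaid player holding flag $0$ is charged $1$. An accuser with bit $0$ is charged $1/2$. An accuser with bit $1$ is charged $1$ if there is no conviction, and nothing otherwise.

There are $5m+2$ stages. The law of an agent's next local state depends only on the stage, its local state and its action. Its cost also uses its label, the set of occupied local states, and $\nu$. If its role does not match its label, we set its cost to zero. Hence the game is anonymous, and its tables are computable in polynomial time. Along a play from $s_1$, the occupied sets and the values of $\nu$ comprise $O(m\log k)$ bits.

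## B THE AUDIT FINDS THE FIRST OPEN DEBTOR

Fix an $\epsilon$-perfect $\pi$. All states considered are reachable from $s_1$ under some actions. For an agent at a given stage and state, let $J$ be its least expected remaining cost against the other agents' policies. Let $J(\beta)$ be that least cost when its current action is $\beta$.

Its cost under $\pi$ lies between $\sum_\beta\pi(\beta)J(\beta)$ and $J+\epsilon$. Therefore
$$\Pr_{\beta\sim\pi}[J(\beta)\ge J+g]\le\epsilon/g\qquad(g>0).\tag{2}$$
Whenever an option is required, the agent can hold its remaining cost to at most $1$ by always obeying. By (2), **it disobeys with probability at most $\epsilon$ at each state.** An agent faces at most $2m$ requirements, so its expected penalties under $\pi$ total at most $4m\epsilon\le\alpha/4$.

**Lemma B.1 (Reading).** *From the start of Reading, with probability at least $1-\alpha/4$, the surviving flags are exactly those belonging to $w$, and there are none if $w\notin V$. In that event a conviction occurs if and only if $w\in\Omega$, and $w$ is then the only player charged at the Verdict.*

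*Proof.* Consider round $t$ and suppose all lamps are set as required. Then the state is high exactly when $\nu>w_t$. It is low exactly when $\nu<w_t$ or $\nu=w_t=k$.

A clerk whose bit is $\mathbf 1\{l\le w_t\}$ is not charged. A high charge would need $l\ge\nu>w_t$ and bit $1$. A low charge needs bit $0$, hence $\nu<k$, and would then need $l\le\nu+1\le w_t$.

If $\nu\ne w_t$, some clerk is charged. For $\nu>w_t$, take the largest clerk with bit $1$. For $\nu<w_t$, take a clerk with bit $0$ among $1,\dots,\nu+1$.

Whatever the clerks do, the expected number of rounds with a wrong lamp is at most $km^2\epsilon$. So each clerk can guarantee expected cost at most $km^2\epsilon$, and under $\pi$ it has expected cost at most $2km^2\epsilon$. Summing over clerks,
$$\Pr[\nu\ne w_t\text{ in some round }t]\le km^2\epsilon+2k^2m^2\epsilon\le3k^2m^2\epsilon.$$

Now consider the event that $\nu=w_t$ in every round. A flag belonging to $v\ne w$ can then survive only if its holder disobeys in every round with $v_t\ne w_t$. These rounds are fixed before Reading begins. If there are $D$ of them, the probability of disobeying in all is at most $\epsilon^D$. Summing over flags gives at most
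$$4\big((1+k\epsilon)^m-1\big)\le8km\epsilon.$$
A flag belonging to $w$ can be lost only by disobedience, which contributes at most $4m\epsilon$. The three errors total at most $\alpha/4$. The last assertion follows from the definition of conviction. □

**Lemma B.2 (Naming).** *From the start of Naming, if $\Omega\ne\emptyset$, then $w=\min\Omega$ with probability at least $1-\alpha/4$.*

*Proof.* At naming stage $t$, rows $1,\dots,t-1$ spell a current prefix. If some member of $\Omega$ has this prefix, let $j^*$ be the least $t$-th digit of such a member. In that case, call it a *slip* if $(t,j)$ chooses $1$ for some $j<j^*$, or if $(t,j^*)$ chooses $0$. Every disobedience during Naming is also a slip. Without further slips, a prefix of a member of $\Omega$ is completed to its least extension in $\Omega$.

We claim that each accuser slips with probability at most $4\epsilon$ at each state. The lemma then follows, since $4km^2\epsilon\le\alpha/4$. Disobedience is already bounded. For the other slips, induct downward on $t$ and then upward on $j\le j^*$.

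If $(t,j)$ chooses $0$, its least cost is exactly $1/2$, since changing its bit later costs $2$.

Suppose it chooses $1$ and everyone follows $\pi$ afterwards. Simultaneous actions are independent. By induction, outside an event of probability $\alpha/4$, all $(t,j')$ with $j'<j$ choose $0$, the other rows obey, and nobody slips later. The accuser then keeps its bit, the prefix is extended by $j$, and the final word lies in $\Omega$ exactly when $j=j^*$. By Lemma B.1, except with probability $\alpha/2$, its verdict charge is $1$ if $j<j^*$ and $0$ if $j=j^*$.

Following $\pi$ is within $\epsilon$ of optimal and incurs expected penalties at most $\alpha/4$. Hence
$$J(1)\ge1-\alpha/2-\epsilon\ge3/4\quad(j<j^*),\qquad J(1)\le3\alpha/4\le1/4\quad(j=j^*).$$
In both cases slipping costs at least $1/4$ more than the alternative, and (2) proves the claim. □

The two lemmas give three facts at every state that ends the Payment phase.

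- **(A1)** The first open debtor has $J\ge1-\alpha/2-\epsilon\ge1/2$.
- **(A2)** A paid player has $J=0$, by obeying.
- **(A3)** A non-debtor has $J\le\alpha$, by following $\pi$.

## C GEOMETRIC UNRAVELING AND PROOF OF THEOREM 1

The *rank* of an open debtor is its position among the currently open debtors.

**Lemma C.1.** *Assume (A1) and (A2). At payment stage $t$, every open debtor of rank at most $k^{m+1-t}$ has $J=f_t$ and waits with probability at most $8m\epsilon$.*

*Proof.* Induct downward on $t$ and then upward on rank. At the following stage, an open debtor of rank at most $k^{m-t}$ has $J\ge f_{t+1}$. This is (A1) for $t=m$, and the induction hypothesis otherwise.

Take an open debtor of rank at most $k^{m+1-t}$. Each of its open predecessors waits with probability at most $8m\epsilon$. By Markov's inequality, at least $k^{m-t}$ of them wait with probability at most $8km\epsilon\le\Delta$. This event is independent of the debtor's own action. Outside it, waiting leads to rank at most $k^{m-t}$. Since $f_{t+1}\le1/2$,
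$$J(\text{wait})\ge(1-\Delta)f_{t+1}\ge f_t+\Delta/2.$$
By (A2), $J(\text{pay})=f_t$. So $J=f_t$, and (2) bounds the probability of waiting by $2\epsilon/\Delta=8m\epsilon$. □

*Proof of Theorem 1.* At the first payment stage all ranks are at most $k^m$. So every debtor has $J=1/4$. Every non-debtor has $0\le J\le\alpha$, by waiting and using (A3).

(a) Let $x$ be the players' mixed profile of bits at $s_1$. Let $\bar U_v(\beta)$ be the expected rounded payoff of bit $\beta$ against $x^{-v}$. At the Play stage,
$$\tfrac14(1-\bar U_v(\beta))\le J(\beta)\le\tfrac14(1-\bar U_v(\beta))+\alpha.$$
Since $\sum_\beta x^v(\beta)J(\beta)\le\min_\beta J(\beta)+\epsilon$, player $v$ can gain at most $4(\alpha+\epsilon)$ in the rounded game. Its gain in $\Gamma$ is at most $8\alpha+1/A\le\epsilon_0$.

(b) Place the players on a cycle, and let each payoff equal the successor's action. Then $v$ is a debtor exactly when its successor's bit is $0$. At the first payment stage a debtor pays with probability above $1/2$. By (2), a non-debtor pays with probability at most $\epsilon/(1/4-\alpha)<1/2$.

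If $\pi$ uses $B$ shared bits, then $s^v$ and $z_2(s)$ therefore determine the successor's bit. Consider the $2^n$ states at this stage in which all $\xi_v=1$. Going around the cycle, $z_2(s)$ and one player's bit determine the state. Hence $B+1\ge n$. □

## D COMPLEXITY OF ONE BELLMAN STEP

**Lemma D.1.** *Every anonymous game has bandwidth $2bc^2\log(N+1)$.*

*Proof.* Let $y$ be the table of counts of the triples $(s^i,a^i,s'^i)$. It takes at most $K:=(N+1)^{bc^2}$ values. Together with $(s^i,a^i)$ it determines $r^i_h(s,a)$. Let $p(\cdot\mid\omega,\beta,y)$ be the empirical transition frequencies from $(\omega,\beta)$, chosen arbitrarily if that pair does not occur.

Given $(s,a,y)$, the consistent next states form one orbit $O$ of the permutations fixing $(s,a)$. Each has true probability at most $1/|O|$. The product of the kernels $p$ is constant on $O$. It gives $O$ mass at least $1/K$, because a multinomial distribution with an integer mean has that mean as a mode. This proves (1). □

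For the rest of the upper bound, divide all rewards by $H$, and put
$$\eta=\frac{\epsilon}{18H^2},\qquad\tau=\frac\eta b,\qquad\Lambda=L+\log(3bc).$$
Let $X_\tau$ be the set of mixed profiles in which every action has probability at least $\tau$. Unmarked norms, distances and nets refer to $\ell_\infty$.

For a nonempty bounded $\mathcal U\subset\mathbb R^N$ and independent uniform signs $\chi_i$, define
$$\rho(\mathcal U)=\sup_{\|\theta\|_2\le1}\mathbb E\sup_{u\in\mathcal U}\sum_i\chi_i\theta_iu(i).$$
We use the bounded-differences inequality (McDiarmid, 1989). If $F$ is a function of independent inputs, and changing input $i$ changes $F$ by at most $\gamma_i$, then
$$\mathbb Ee^{t(F-\mathbb EF)}\le\exp\Big(t^2\sum_i\gamma_i^2/8\Big).\tag{3}$$
The measure $\rho$ has four standard properties.

**(R1)** It is monotone, subadditive under Minkowski sums, and unchanged by translations and convex hulls. Coordinatewise multiplication by a fixed vector in $[0,1]^N$, written $\odot$, does not increase it. A Euclidean ball of radius $r$ has $\rho\le r$. All of these follow from the definition.

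**(R2)** The coordinatewise maxima of $b$ members of $\mathcal U$ have complexity at most $b\rho(\mathcal U)$. To see this, write $\max(u,v)=(u+v+|u-v|)/2$. Then use the contraction principle: coordinatewise $1$-Lipschitz maps do not increase $\mathbb E\sup_u\sum_i\chi_iu(i)$ (Ledoux & Talagrand, 1991).

**(R3)** A union of $j$ subsets of $[0,1]^N$, each of complexity at most $\rho$, has complexity at most $\rho+\sqrt{2\log j}$. This follows by summing (3) over the subsets, with $\gamma_i=2|\theta_i|$.

**(R4)** Let $\mathcal U\subset[0,1]^N$ have complexity at most $\rho$, where $\rho\ge1$. For $0<\delta\le1$ it has a $\delta$-net in $[0,1]^N$ of logarithmic size at most $C_1\rho^2\delta^{-2}\log^2(2N/\delta)$, with $C_1$ absolute. Indeed, shattering $f$ coordinates with margin $\delta/4$ forces $\rho\ge\delta\sqrt f/4$, by taking $\theta$ constant on those coordinates. A class whose fat-shattering dimension at that margin is at most $f$, with $f\ge1$, has a $\delta$-net of logarithmic size $O(f\log^2(2N/\delta))$ (Alon et al., 1997).

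Say that $\mathcal U$ *represents* $W:\mathcal C^N\to\mathbb R^N$ if, for every $s$ and every $\omega\in\mathcal C$, some $u_{s,\omega}\in\mathcal U$ agrees with $W(s)$ on $\{i:s^i=\omega\}$. For a continuation value $W$ at a fixed stage, define the payoff table
$$Q_s(x)(i,\beta)=\mathbb E_{a\sim x}\big[r^i(s,a)+W^i(s')\mid a^i=\beta\big].$$

**Lemma D.2.** *Let $\mathcal U\subset[0,v]^N$ represent $W$, with $v+1/H\le1$ and $\rho(\mathcal U)\le\rho$. There is one set $\mathcal U'\subset[0,v+1/H]^N$ with*
$$\rho(\mathcal U')\le2(c\rho+\sqrt{2\Lambda})/\tau$$
*such that, for all $s$, $x\in X_\tau$, $\omega$ and $\beta$, some member of $\mathcal U'$ agrees with $Q_s(x)(\cdot,\beta)$ on $\{i:s^i=\omega\}$.*

*Proof.* For given $\omega,\beta$, write $g_y(i)=g^i(\omega,\beta,y)$ and $p_{y,\omega'}(i)=p^i(\omega'\mid\omega,\beta,y)$. Let $\mathcal G$ be the convex hull of the union, over $(\omega,\beta,y)$, of the sets $g_y+\sum_{\omega'}p_{y,\omega'}\odot\mathcal U$. It lies in $[0,v+1/H]^N$. By (R1) and (R3), $\rho(\mathcal G)\le c\rho+\sqrt{2\Lambda}$.

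Fix $s,x,\omega,\beta$, and put $I=\{i:s^i=\omega\}$. Draw $a\sim x$ and then $(y,s')$. The vector
$$\bar Q=\mathbb E\Big[g_y+\sum_{\omega'}p_{y,\omega'}\odot u_{s',\omega'}\Big]$$
belongs to $\mathcal G$. For $i\in I$,
$$Q_s(x)(i,\beta)-\bar Q(i)=\mathbb E\sum_{\omega'}Z_{i,\omega'}\big(g_y(i)+u_{s',\omega'}(i)\big),\tag{4}$$
where
$$Z_{i,\omega'}=\frac{\mathbf 1\{a^i=\beta,\ s'^i=\omega'\}}{x^i(\beta)}-p_{y,\omega'}(i).$$
Let $\theta$ be a Euclidean unit vector supported on $I$. Its inner product with (4) is at most $\mathbb EF_y(a,s')$, where
$$F_y(a,s')=\sum_{\omega'}\sup_{u\in\mathcal U}\sum_{i\in I}\theta_iZ_{i,\omega'}\big(g_y(i)+u(i)\big).$$

For fixed $y$, consider the product law $\mu_y(a,s')=\prod_ix^i(a^i)\,p^i(s'^i\mid s^i,a^i,y)$. Under it, the $Z_{i,\omega'}$ are centered, independent across $i$, and confined to intervals of length $1/\tau$. Symmetrization and translation invariance give $\mathbb E_{\mu_y}F_y\le c\rho/\tau$.

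Changing $(a^i,s'^i)$ changes at most two of the $Z_{i,\omega'}$, so it changes $F_y$ by at most $2|\theta_i|/\tau$. By (1) and (3), under the true law and for $t>0$,
$$\mathbb Ee^{tF_y}\le K\sum_y\mathbb E_{\mu_y}e^{tF_y}\le\exp\Big(L+\frac{tc\rho}\tau+\frac{t^2}{2\tau^2}\Big).$$
Jensen's inequality with $t=\tau\sqrt{2L}$ gives $\mathbb EF_y\le r:=(c\rho+\sqrt{2L})/\tau$.

Thus the vector (4), extended by zero outside $I$, has Euclidean norm at most $r$. Let $\mathcal U'$ be the sum of $\mathcal G$ and the Euclidean ball of radius $r$, intersected with $[0,v+1/H]^N$. The bound on its complexity follows from (R1). □

## E SPARSE FIXED POINTS

For a table $v\in\mathbb R^{N\times\mathcal B}$, define a response $\varphi(v)\in X_\tau$ by
$$\varphi(v)^i(\beta)=\tau+(1-\eta)\frac{\kappa_\beta}{\sum_{\beta'}\kappa_{\beta'}},\qquad\kappa_\beta=\Big(v(i,\beta)-\max_{\beta'}v(i,\beta')+\eta\Big)_+.$$
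It depends only on row $i$, and it is $2\eta$-optimal for that row. The denominator is at least $\eta$, so
$$\|\varphi(v)^i-\varphi(v')^i\|_1\le(4b/\eta)\|v-v'\|.$$
Each entry of $Q=Q_s$ is the expectation of a $[0,1]$-valued function of independent actions. Hence $Q\circ\varphi$ is $(4Nb/\eta)$-Lipschitz.

Suppose that $\mathcal K=Q(X_\tau)$ has a $\delta$-net of size at most $e^{D(\delta)}$ for every $\delta\in(0,1]$. Set
$$R=\lceil e^{D(\eta/4)}\rceil,\qquad\delta_0=\frac\eta{12\log(2R)},\qquad d=\Big\lceil\frac{D(\delta_0)}{\log2}\Big\rceil+2,\qquad G=\Big\lceil\frac{4Nbd}{\eta^2}\Big\rceil.\tag{5}$$
Let $\mathcal L=(q_j)$ be any nonempty list of at most $R$ tables in $[0,1]^{N\times\mathcal B}$. A *mixture* is a convex combination of $d$ entries of $\mathcal L$, repetitions allowed, with weights that are multiples of $1/G$. There are at most $(R(G+1))^d$ mixtures.

**Lemma E.1.** *There is a continuous map $\lambda$ from $\mathcal K$ to distributions on $\mathcal L$ such that each $\lambda(v)$ has at most $d$ nonzero entries, and $\lambda_j(v)>0$ implies $\|v-q_j\|\le\operatorname{dist}(v,\mathcal L)+\eta$.*

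*Proof.* Draw independent exponential variables $E_j$ of rate $1/(6\delta_0)$, and put $F_j(v)=\|v-q_j\|-E_j$. The probability that some $E_j$ exceeds $\eta/2$ is at most $1/2$.

Call $v$ *crowded* if more than $d$ of the values $F_j(v)$ are within $3\delta_0$ of their minimum. We show that a fixed $v$ is crowded with probability at most $2^{-d}$, following Miller et al. (2013). We may assume the list has more than $d$ entries. For a set $I$ of $d$ indices, condition on the shifts outside $I$ and let $T=\min_{j\notin I}F_j(v)$. By memorylessness, for each $j\in I$,
$$\Pr[T-3\delta_0\le F_j(v)<T]\le(1-e^{-1/2})\Pr[F_j(v)<T]\le\tfrac12\Pr[F_j(v)<T].$$
Multiply over $j\in I$, remove the conditioning, and sum over $I$. The events that $I$ indexes the $d$ smallest values are disjoint, so the bound follows.

A union bound over a $\delta_0$-net of $\mathcal K$ costs at most $1/4$. We can therefore fix shifts, all at most $\eta/2$, for which no net point is crowded. Define
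$$\lambda_j(v)\propto\Big(\min_lF_l(v)+\delta_0-F_j(v)\Big)_+.$$
This is continuous. Each $F_j$ is $1$-Lipschitz, so an index with $\lambda_j(v)>0$ is within $3\delta_0$ of the minimum at the net point nearest to $v$. There are at most $d$ such indices. Each of them satisfies $\|v-q_j\|\le\operatorname{dist}(v,\mathcal L)+\delta_0+\eta/2$, and $\delta_0\le\eta/2$. □

**Lemma E.2.** *Some mixture $v$ satisfies*
$$\|Q(\varphi(v))-v\|\le\operatorname{dist}(Q(\varphi(v)),\mathcal L)+4\eta.$$

*Proof.* By Brouwer's theorem, the map $\mu\mapsto\lambda\big(Q(\varphi(\sum_j\mu_jq_j))\big)$ has a fixed point $\mu^*$. Put $v^*=\sum_j\mu_j^*q_j$ and $q^*=Q(\varphi(v^*))$. By Lemma E.1, $\mu^*$ has at most $d$ nonzero entries and
$$\|q^*-v^*\|\le\operatorname{dist}(q^*,\mathcal L)+\eta.$$
Round these entries to multiples of $1/G$, preserving their sum. The resulting mixture $v$ has $\|v-v^*\|\le d/G\le\eta$. The Lipschitz bound gives $\|Q(\varphi(v))-q^*\|\le\eta$. The triangle inequality finishes the proof. □

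## F PROOF OF THEOREM 2

Put $\zeta=\min\{\eta/4,N^{-1/2}\}$ and $W_{H+1}=0$. At stage $h$, define $Q_s$ from $W_{h+1}$. Call a pair of tables $(v,q)$ *valid* at $(h,s)$ if the entries of $q$ lie in $[0,(H-h+1)/H]$ and
$$\|q-Q_s(\varphi(v))\|\le\zeta,\qquad\|q-v\|\le7\eta.$$
Given a valid pair, set $\pi_h(\cdot\mid s)=\varphi(v)$ and $W_h^i(s)=\max_\beta q(i,\beta)$.

**Step 1: valid pairs give an equilibrium.** Write $x=\varphi(v)$. No entry in row $i$ of $Q_s(x)$ exceeds $W_h^i(s)+\eta$. Also,
$$\sum_\beta x^i(\beta)Q_s(x)(i,\beta)\ge\max_\beta v(i,\beta)-10\eta\ge W_h^i(s)-17\eta.$$
By backward induction, the best-response value is at most $W_h^i+H\eta$, and the value of $\pi$ is at least $W_h^i-17H\eta$. In the original reward scale the gap is at most $18H^2\eta=\epsilon$.

**Step 2: valid pairs keep the complexity small.** Suppose that $W_{h+1}$ is represented by a subset of $[0,(H-h)/H]^N$ of complexity at most $\rho_{h+1}$. We start from $\rho_{H+1}=0$. Take $\mathcal U'_h$ from Lemma D.2.

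On each set $\{i:s^i=\omega\}$, each column of a valid $q$ is within Euclidean distance $\zeta\sqrt N\le1$ of a member of $\mathcal U'_h$. Add the Euclidean unit ball to $\mathcal U'_h$, intersect with $[0,(H-h+1)/H]^N$, and take coordinatewise maxima of $b$ members. The resulting set represents $W_h$. By (R1) and (R2), we may take
$$\rho_h=b\Big(\frac{2(c\rho_{h+1}+\sqrt{2\Lambda})}\tau+1\Big),\qquad\text{so that}\qquad\rho_h+\sqrt\Lambda\le\frac{6bc}\tau\big(\rho_{h+1}+\sqrt\Lambda\big).$$
Thus every $\mathcal U'_h$ has complexity at most $\rho_\star=(6bc/\tau)^H\sqrt\Lambda$.

A table $Q_s(x)$ is assembled from $bc$ members of $\mathcal U'_h$. By (R4), Appendix E applies with
$$D(\delta)=C_1bc\,\rho_\star^2\,\delta^{-2}\log^2(2N/\delta).$$
Put $\ell=L+\log N$, and let $\lesssim$ hide factors $(bcH/\epsilon)^{O(H)}$. Then $\rho_\star^2\lesssim\ell$, and (5) gives
$$\log R\lesssim\ell^3,\qquad1/\delta_0\lesssim\ell^3,\qquad d\lesssim\ell^9,\qquad B:=\lceil d\log_2(R(G+1))\rceil\lesssim\ell^{12}.$$

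**Step 3: the shared summary.** Take an $\eta/4$-net $\mathcal E_h$ of $\mathcal U'_h$ from (R4). There are at most $R$ families $T=(T_{\omega,\beta})$ with each $T_{\omega,\beta}\in\mathcal E_h$, and they do not depend on $s$. At state $s$, list the tables $(i,\beta)\mapsto T_{s^i,\beta}(i)$.

Every $Q_s(x)$ is within $\eta/4$ of this list. Lemma E.2 therefore gives a mixture $v$ for which $(v,Q_s(\varphi(v)))$ is valid. Let $z_h(s)$ encode its $d$ families and $d$ weights in $B$ bits. Row $i$ of $v$ is determined by $s^i$ and $z_h(s)$, and so is $\pi_h^i(\cdot\mid s)$. Hence $B_\epsilon(M)\le B$.

**Step 4: the algorithm.** To estimate $Q_s(x)(i,\beta)$, average $n_0$ fresh samples of $r_h^i(s,a)+W_{h+1}^i(s')$, with $a^i=\beta$ and $a^{-i}\sim x^{-i}$. Obtain $W_{h+1}(s')$ by a recursive call. At $(h,s)$, start a list $\mathcal L$ with an estimate at the uniform profile. Then go through the mixtures $v$ of $\mathcal L$ as follows.

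1. Compute an estimate $q$ of $Q_s(\varphi(v))$.
2. If $\|q-v\|\le7\eta$, return $(v,q)$.
3. Otherwise, if $\operatorname{dist}(q,\mathcal L)>\eta$, append $q$ and restart the pass.

If a pass ends without returning or appending, or if the list would exceed $R$ entries, abort and return zero tables. Store each result and reuse it on later calls.

Suppose that all later stages return valid pairs, and that all estimates at $(h,s)$ are $\zeta$-accurate. The exact tables behind the list entries are then more than $\eta/2$ apart, so there are at most $R$ of them. For the mixture of Lemma E.2, if $\operatorname{dist}(q,\mathcal L)\le\eta$, then $\|q-v\|\le5\eta+2\zeta\le7\eta$. Hence every pass returns or appends, and the procedure returns a valid pair.

For the analysis, assign independent randomness to every $(h,s)$ in advance. This defines one policy regardless of the order of requests. It also makes $W_{h+1}$ independent of the samples at stage $h$. Each call computes at most $1+R2^B$ estimates. Apply Hoeffding's inequality and a union bound over these estimates, their $Nb$ entries, and all $Hc^N$ pairs $(h,s)$. With
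$$n_0=O\big(\zeta^{-2}(N\log(2c)+B+\log(HNb))\big),$$
all estimates are accurate with probability at least $1-2^{-N}$.

A call makes $e^{O(B)}$ operations and recursive calls, and the recursion has depth at most $H$. A request therefore costs $e^{O(HB)}$, which is at most $\exp(B^\star)$ for large enough $C'$. □

## G PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* The upper bound follows from Theorem 2 and Lemma D.1.

For the lower bound, take $m=\lfloor(H-2)/5\rfloor\ge H/11$ and $k=\lfloor\epsilon^{-1/7}\rfloor$. Then $k^2m^2\le\epsilon^{-20/21}$, so $\epsilon\le1/(Ck^2m^2)$ for small $\epsilon$. If $3k^m\le N$, Theorem 1(b) gives $\epsilon^{-\Omega(H)}$ bits.

Otherwise, lower $m$ to the largest value with $3k^m\le N$. If $3k>N$, use $m=1$ and $k=\lfloor N/3\rfloor$ instead. In both cases $k^m\ge\sqrt{N/3}$, and Theorem 1(b) applies. Pad the game with reward-free stages, unused local states and duplicate actions. □

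*Proof of Corollary 2.* Let $\Gamma$ have $n'$ players. For (a), take $k=\lceil\log_2n'\rceil$ and $m=\lceil\log n'/\log k\rceil$. For (b), take $k=\lceil(n')^{1/m}\rceil$. Pad $\Gamma$ to $k^m$ players and apply Theorem 1(a) with $N=3k^m$, which is polynomial in $n'$. The algorithmic claim follows from Theorem 2 and Lemma D.1. □

*Proof of Corollary 3.* Apply Theorem 1(a) with $k=2$ and $N=3\cdot2^m$. With two clerks, the occupied local states determine $\nu$ at every reachable state. We may therefore write each reward as $\hat r_h^i(s^i,a^i,o)$, where $o\in\{0,1\}^{c_0}$ indicates the occupied local states.

For each original local state $\omega$, add $N$ *sensors*, which are initially inactive and receive no reward. The population is now $N'=(c_0+1)N$. Replace each stage by the following block.

1. Each original agent records its action in its local state.
2. For $T$ stages, each inactive $\omega$-sensor becomes active independently with probability $Y_\omega/N'$. Here $Y_\omega$ counts the original agents in state $\omega$ together with the active $\omega$-sensors.
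3. Agent $i$ receives the multilinear extension of $\hat r_h^i(s^i,a^i,\cdot)$, evaluated at the numbers of active $\omega$-sensors divided by $N$ and capped at $1$. The original agents then move, and the sensors reset.

Actions matter only in the first stage of a block. The new local kernel is common to all agents, and it and the rewards are $O(1)$-Lipschitz in the empirical distribution.

If $\omega$ is unoccupied, none of its sensors activates. Suppose it is occupied, and put $\kappa=N/(2N')$. While at least half of its sensors are inactive, the number of new activations is binomial with mean at least $\kappa Y_\omega$. By the Paley–Zygmund inequality, $Y_\omega$ grows by a factor of at least $1+\kappa/2$ with conditional probability at least $\kappa/8$. Once half are active, each remaining sensor activates with probability at least $\kappa$ per stage. By Chernoff and union bounds, some $T=O(\log N)$ makes the vector of active fractions equal to $o$ except with probability $N^{-2}$.

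Each block thus reproduces the original transition exactly, and its expected rewards within $N^{-2}$. An $\epsilon/2$-perfect policy of the new game, restricted to the starts of blocks with all sensors inactive, is $(\epsilon/2+2H/N^2)$-perfect in the original game. For large $N$ this is at most $\epsilon$. The new horizon is $H(T+2)=O(\log^2N')$. □

*Proof of Corollary 4.* Let $\Gamma$ be any $N$-player two-action game with payoffs $u_v\in[0,1]$. Use only the players, each storing its bit, $\xi_v$ and whether it has paid. Keep the Play and Payment phases, and call $v$ a debtor if $\xi_v>\lfloor Au_v(\text{bits})\rfloor$. End with one stage whose signal names the first open debtor, if there is one, and charge that player $1$.

The signal has $N+1$ values, and (1) holds with $K=1$. Properties (A1) to (A3) are immediate. Lemma C.1 and the proof of Theorem 1(a) then show that the first move is an $\epsilon_0$-Nash equilibrium of $\Gamma$. Each generative-model query can be answered with at most one payoff query to $\Gamma$, at the stored bits. The lower bound of Chen et al. (2017) completes the proof. □
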